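# Rank-Free Total-Variation Certificates for Drifting Models with Optimally Few Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting model compares two distributions through a vector field, which an audit sees only at $N$ probes and with noise. Andersson and Molén converted such observations into a total-variation (TV) bound for densities near an $m$-dimensional span on $\mathbb R^d$. Their bound requires an observation matrix of full column rank, hence $dN\ge m(m-1)/2$, and for some bases it is vacuous at every probe set.

We remove the rank hypothesis. The resulting certificate is never weaker, and for the Gaussian-RBF interaction it is available for every basis with $m-1$ probes. This count is optimal, and for generic bases the exact count is $\lceil (m-1)/d\rceil$. On a fixed region carrying a fixed share of the mass, $O(m)$ probes also retain the conditioning of any larger design up to a factor $13$.

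For Gaussian location mixtures with bounded means we remove the basis as well. An explicit grid of polylogarithmic size attains accuracy $\epsilon$ from $\epsilon^{-2-o(1)}$ samples for any number of components, whereas the rank-based bound is trivial below $\exp(c\,m^{2/d}\log m)$ samples. With component variance $\sigma^2$ and bandwidth $\tau$, the largest TV distance compatible with a field of size $t$ is $t^{1-(\log\gamma+o(1))/\log\log(1/t)}$, where $\gamma=\max\{3,1+2\tau/\sigma^2\}$. Approximation radii remain external inputs.

## 1 Introduction

In a drifting model, a one-step generator with law $q$ is trained until a field $V_{p,q}$, built from $q$ and the target $p$, becomes small [1]. An audit can only estimate this field at a finite list of probes $X=(x_1,\dots,x_N)$. We ask how many probes and samples it needs to conclude that $q$ is close to $p$.

Andersson and Molén [2] studied densities with coefficient vectors $a,b$ in a basis of size $m$. The sampled field is then $M(a\wedge b)$, where $M$ has $dN$ rows and $\binom m2$ columns. Their main result [2, Theorem 5.1 and Corollary 5.13] gives

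$$
\mathrm{TV}(p,q)\le\frac{\rho_p+\rho_q}2+\frac{\beta_\phi\,D}{\sigma_{\min}(\widehat M)-\varepsilon_M}.\tag{1}
$$

Here $D$ is the observed drift plus its sampling and residual errors, and $\rho_p,\rho_q$ are $L^1$ approximation radii. The matrix $\widehat M$ estimates $M$ within $\varepsilon_M$, and $\beta_\phi=m/2$ for a density basis. The denominator must be positive. This forces $dN\ge\binom m2$, and for four equally spaced Gaussian components it fails at every probe set [2, Example C.1].

Our certificate uses the same inputs and has the form

$$
\mathrm{TV}(p,q)\le\frac{\rho_p+\rho_q}2+\frac{D}{\widehat\kappa},\tag{2}
$$

where $\widehat\kappa$ is a margin computed over pairs of densities only. It implies (1). Passing to a restricted margin is elementary. The work lies in showing that this margin is positive, and well behaved, far below the rank threshold.

There are three steps. Antisymmetry allows any multiple of $q$ to be subtracted from $p$ without changing the field. For a suitable multiple, the Gaussian field is locally a small perturbation of a linear measurement on a space of dimension $m-1$, uniformly in $q$. For Gaussian mixtures, a global version of the same reduction can be analyzed sharply in a Hermite basis.

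The contributions are as follows.

1. **A certificate without a rank condition.** Theorem 5.1 proves (2) for general antisymmetric interactions. For the Gaussian interaction, Theorem 4.3 makes its margin positive for every basis with $m-1$ probes, and determines the exact worst-case and generic probe counts.

2. **Linear-size designs without loss of conditioning.** Theorem 4.4 replaces any design in a fixed ball by one with $O(m)$ probes and at least $1/13$ of its normalized margin.

3. **A basis-free certificate with matching lower bounds.** Theorem 5.2 covers all Gaussian location mixtures with bounded means at once. Theorem 6.1 shows that its noise amplification has the optimal constant in the exponent and that its probe count has the optimal order.

As in [2], the results concern the unnormalized field, evaluated on fresh samples after all design choices are fixed.

## 2 Related Work

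**Drifting fields and identifiability.** Drifting was introduced by Deng et al. [1], who also gave the exact finite-basis implication on which [2] builds. For the Gaussian kernel, the normalized field is a difference of smoothed scores [3, 4], and its vanishing on an open set identifies the law [5]. Lee and Chun [6] prove identifiability for Gaussian and Matérn kernels, including Laplace, together with stability inequalities that use the field on a whole region.

To our knowledge, (1) is the strongest earlier TV bound from finitely many noisy probes. Its authors define a restricted singular value over feasible mismatches [2, §4.5]. They bound it below only by $\sigma_{\min}(M)$ and leave its study open. Table 1 compares the results.

| | Andersson–Molén [2] | This paper |
|---|---|---|
| Probes, arbitrary basis | may fail for every $N$ | $m-1$, optimal |
| Probes, generic basis | at least $m(m-1)/(2d)$ | exactly $\lceil (m-1)/d\rceil$ |
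| Samples, $m$ Gaussian components with bounded means | at least $\exp(c\,m^{2/d}\log m)$ (Proposition 6.2) | $\epsilon^{-2-o(1)}$, uniformly in $m$ |

*Table 1. Requirements for a certificate under the Gaussian-RBF interaction.*

**Finite witnesses and discretization.** The finite witness theorem of Amir et al. [7] detects nonvanishing of an analytic family with one more generic evaluation than the family has parameters. Here that count is $2m-3$ (Proposition 4.5). Reaching $m-1$ requires positivity and the form of the field. Our designs use the classical Auerbach–Fekete method of maximizing a determinant, and the sparsification method of Batson, Spielman and Srivastava [8] in the form given in [9]. Applied directly to the span of the pair fields, these tools would give order $m^2$ probes.

**Comparison inequalities for Gaussian mixtures.** Jung and Gao [10] bound Hellinger distance by $\mathrm{TV}^{1-\Theta(1/\log\log(1/\mathrm{TV}))}$ for compactly supported mixing laws, and locate the constant between $0.33$ and $2$. We follow their general strategy: truncate a Hermite expansion for the upper bound, and prescribe moments of discrete mixing measures for the lower bound. Our comparison is between TV and finitely many drift values, and we determine its constant exactly.

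## 3 Preliminaries

### 3.1 Drift fields

Write $|\cdot|$ for the Euclidean norm. Let $K(x,y,z)\in\mathbb R^d$ be measurable and antisymmetric in $(y,z)$. For signed integrable $f,g$, put

$$
V_{f,g}(x)=\iint K(x,y,z)f(y)g(z)\,dy\,dz .
$$

All such integrals are assumed to converge absolutely. The vector $V_X(f,g)\in\mathbb R^{dN}$ stacks the values at the probes, which may repeat. Since $V_{q,q}=0$,

$$
V_{f,q}=V_{f-\lambda q,\,q}\qquad\text{for every }\lambda\in\mathbb R.\tag{3}
$$

The mean-shift interaction is $K(x,y,z)=\psi(x-y)\psi(x-z)(y-z)$. It is called *Gaussian* when $\psi(x)=e^{-|x|^2/\tau}$ and *Laplace* when $\psi(x)=e^{-|x|/\tau}$. In these cases $|K|\le B$, with $B=\sqrt{\tau/e}$ and $B=\tau/e$ respectively [2, Lemmas 3.2 and 3.3].

Write $u_f=\psi*f$. In the Gaussian case $u_f$ is real-analytic, and $f\mapsto u_f$ is injective by Fourier uniqueness. Differentiating under the integral gives, for a density $q$,

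$$
V_{f,q}=\frac\tau2\,u_q\big(\nabla u_f-u_f\nabla\log u_q\big)=\frac\tau2\,u_q^2\,\nabla\frac{u_f}{u_q}.\tag{4}
$$

### 3.2 Model class

Let $\phi_1,\dots,\phi_m\in L^1(\mathbb R^d)$ be linearly independent, with $m\ge2$. Let $\mathcal E$ be their span and $\mathcal E_0=\{h\in\mathcal E:\int h=0\}$.

Let $\mathcal D$ be a nonempty closed convex set of probability densities in $\mathcal E$. Such a set is compact. Taking all densities in $\mathcal E$ gives the class of [2]. For a density basis one may instead take the mixtures. In optimality statements we assume that $\mathcal D$ spans $\mathcal E$, which holds for both choices when the $\phi_i$ are densities.

Let $M$ have columns $V_X(\phi_i,\phi_j)$ for $i<j$, and put $(a\wedge b)_{ij}=a_ib_j-a_jb_i$. Then

$$
V_X\Big(\sum a_i\phi_i,\sum b_i\phi_i\Big)=M(a\wedge b).
$$

With $\eta_i=\int\phi_i$, the constant in (1) is $\beta_\phi=\frac12|\eta|(\sum_i\|\phi_i\|_1^2)^{1/2}$. We use the convention $\sigma_{\min}(A)=\min_{|z|=1}|Az|$.

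### 3.3 A score envelope

For the Gaussian interaction and a closed ball $\Omega$ of radius $R_\Omega$, define

$$
u_\Omega=\min_{q\in\mathcal D,\ x\in\Omega}u_q(x)\in(0,1),\qquad L_\Omega=2\sqrt{\log(1/u_\Omega)/\tau}.
$$

If every $q\in\mathcal D$ gives $\Omega$ mass at least $1/2$, then $u_\Omega\ge\frac12e^{-4R_\Omega^2/\tau}$, regardless of $m$. The next estimate is standard in empirical Bayes theory [11].

**Lemma 3.1 (Score envelope).** *For $q\in\mathcal D$ and $x\in\Omega$, $|\nabla\log u_q(x)|\le L_\Omega$.*

*Proof.* Let $Y$ have density $\psi(x-y)q(y)/u_q(x)$. Then $\nabla\log u_q(x)=\frac2\tau\mathbb E(Y-x)$. By Jensen's inequality, $e^{|\mathbb E(Y-x)|^2/\tau}\le\mathbb Ee^{|Y-x|^2/\tau}=1/u_q(x)$. ∎

## 4 Feasible Drift Observability

### 4.1 The feasible margin

Define

$$
\kappa(X)=\min\big\{|V_X(h,q)|:\ q\in\mathcal D,\ h\in\mathcal E_0,\ \|h\|_1=2\big\}.\tag{5}
$$

**Lemma 4.1 (Best stability constant).** *For all $p,q\in\mathcal D$,*

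$$
\kappa(X)\,\mathrm{TV}(p,q)\le|V_X(p,q)|.
$$

*If $\mathcal D$ spans $\mathcal E$, no larger constant has this property. If moreover $dN<m-1$, then $V_X(p,q)=0$ for some $p\ne q$ in $\mathcal D$.*

*Proof.* The inequality follows from (3) with $\lambda=1$.

If $\mathcal D$ spans $\mathcal E$, its interior relative to the hyperplane $\{\int f=1\}$ is dense in $\mathcal D$. For interior $q$, any $h$ in (5), and small $t>0$, the density $p=q+th$ lies in $\mathcal D$. It satisfies $\mathrm{TV}(p,q)=t$ and $V_X(p,q)=tV_X(h,q)$, which proves optimality.

If $dN<m-1=\dim\mathcal E_0$, we can choose $h$ in the kernel of $V_X(\cdot,q)$. ∎

### 4.2 Local linearization

The next bound involves only two matrices with $m-1$ columns. Neither depends on the unknown $q$.

**Proposition 4.2 (A computable margin).** *Consider the Gaussian interaction, and let $x_0,x_1,\dots,x_N\in\Omega$. Choose a basis $f_1,\dots,f_{m-1}$ of $\mathcal F=\{f\in\mathcal E:u_f(x_0)=0\}$, and set*

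$$
G_0=\big(u_{f_i}(x_\ell)\big)\in\mathbb R^{N\times(m-1)},\qquad G_1=\big(\nabla u_{f_i}(x_\ell)\big)\in\mathbb R^{dN\times(m-1)} .
$$

*Suppose $G_1$ is injective, with pseudoinverse $G_1^+$, and $\vartheta=L_\Omega\|G_0G_1^+\|_{\rm op}<1$. Then*

$$
\kappa(X)\ge\frac{\tau u_\Omega(1-\vartheta)\,\sigma_{\min}(G_1)}{2\big(\sum_i\|f_i\|_1^2\big)^{1/2}} .
$$

*Proof.* Take $(h,q)$ as in (5), and put $f=h-\lambda q$ with $\lambda=u_h(x_0)/u_q(x_0)$. Then $f\in\mathcal F$, so $f=\sum z_if_i$ for some $z$. Since $h=f-(\int f)q$, we have $\|f\|_1\ge1$. Hence $|z|\ge(\sum\|f_i\|_1^2)^{-1/2}$. By (3), (4) and Lemma 3.1,

$$
|V_X(h,q)|\ge\frac{\tau u_\Omega}2\big(|G_1z|-L_\Omega|G_0z|\big)\ge\frac{\tau u_\Omega}2(1-\vartheta)|G_1z| .\qquad∎
$$

### 4.3 Exact probe counts

Consider the $dN+1$ multi-indices

$$
\Lambda_N=\{0\}\cup\{je_1+e_i:\ 0\le j<N,\ 1\le i\le d\}.
$$

**Theorem 4.3 (Optimal probe counts).** *Consider the Gaussian interaction.*

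*(a) For every basis, every nonempty open set contains a list $X$ of $m-1$ probes with $\kappa(X)>0$. Proposition 4.2 applies to this list with $\vartheta\le1/2$.*

*(b) Suppose that*

$$
\operatorname{rank}\Big(\int y^\alpha e^{-|y|^2/\tau}\phi_i(y)\,dy\Big)_{\alpha\in\Lambda_N,\ i\le m}=m.\tag{6}
$$

*Then $X_t=(te_1,2te_1,\dots,Nte_1)$ has $\kappa(X_t)>0$ for all sufficiently small $t>0$.*

*(c) For $N=\lceil(m-1)/d\rceil$, condition (6) holds on an $L^1$-open dense set of density bases. It also holds for $\phi_i=\mathcal N(\theta_i,\sigma^2I_d)$ and almost every choice of means. For these bases, the least number of probes with a positive margin is exactly $\lceil(m-1)/d\rceil$.*

*(d) For $\phi_i=\mathcal N(\theta_i,\sigma^2I_d)$ with distinct collinear means, the least number is exactly $m-1$, in every dimension.*

*Proof.* (a) Take a closed ball $\Omega$ inside the open set, with centre $x_0$. Put $r=\min\{R_\Omega,\,1/(2(m-1)L_\Omega)\}$. On $\mathcal F$, consider the compact family of functionals

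$$
f\mapsto\langle e,\nabla u_f(x)\rangle,\qquad |x-x_0|\le r,\quad |e|=1.
$$

If they all vanish at $f$, then $u_f=0$ near $x_0$, so $f=0$ by analyticity and injectivity. They therefore span the dual of $\mathcal F$.

Choose $m-1$ of them whose determinant has maximal absolute value, and let $X$ list their locations. By Cramer's rule, every functional in the family is a combination of the chosen ones with coefficients in $[-1,1]$. Thus, for $f=\sum z_if_i$,

$$
\sup_{|x-x_0|\le r}|\nabla u_f(x)|\le\sum_{\ell=1}^{m-1}|\nabla u_f(x_\ell)|\le\sqrt{m-1}\,|G_1z| .
$$

In particular $G_1$ is injective. Since $u_f(x_0)=0$, each $|u_f(x_\ell)|$ is at most $r$ times this supremum. Hence $|G_0z|\le(m-1)r|G_1z|$, and $\vartheta\le1/2$.

(b) Suppose $\kappa(X_t)=0$ along a sequence $t\to0$. Pass to a subsequence along which minimizers $(h_t,q_t)$ in (5) converge to some $(h,q)$. The functions $w_t=u_{h_t}/u_{q_t}$ converge locally uniformly, with all derivatives, to $w=u_h/u_q$.

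By (4), $\nabla w_t$ vanishes on $X_t$. For $j<N$ and $i\le d$, Rolle's theorem gives a zero of $\partial_1^j\partial_iw_t$ on the segment $[0,Nt]e_1$. Therefore $\partial^\alpha(w-\lambda)(0)=0$ for all $\alpha\in\Lambda_N$, where $\lambda=w(0)$.

Put $f=h-\lambda q$, so that $u_f=(w-\lambda)u_q$. The set $\Lambda_N$ is closed under decreasing a coordinate. Leibniz's rule therefore gives

$$
0=\partial^\alpha\big(e^{|x|^2/\tau}u_f\big)(0)=\Big(\frac2\tau\Big)^{|\alpha|}\int y^\alpha e^{-|y|^2/\tau}f(y)\,dy,\qquad\alpha\in\Lambda_N .
$$

By (6), $f=0$. Integrating gives $\lambda=0$, so $h=0$. This contradicts $\|h\|_1=2$.

(c) For a Gaussian basis, completing the square shows that the entry in (6) is $c(\theta_i)Q_\alpha(\theta_i)$. Here $c>0$, and $Q_\alpha$ is a positive multiple of $\theta^\alpha$ plus terms of lower degree. These $dN+1\ge m$ polynomials are linearly independent. For any $m$ of them, $\det(Q_\alpha(\theta_i))$ is thus a nonzero polynomial in the means, and (6) holds almost everywhere.

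Condition (6) is $L^1$-open because its test functions are bounded. For density, join any basis by a segment to a Gaussian basis satisfying (6). Along the segment some maximal minor is a nonzero polynomial, so it has finitely many zeros. The lower bound on $N$ is Lemma 4.1.

(d) Here $\nabla\log(u_{\phi_i}/u_{\phi_j})=(\theta_i-\theta_j)/(\sigma^2+\tau/2)$. By (4), all fields take values in one fixed line. Hence $V_X(\cdot,q)$ has rank at most $N$, and $\kappa(X)>0$ forces $N\ge m-1$. Part (a) gives equality. ∎

### 4.4 Conditioning with linearly many probes

The minimal designs above are clustered, so their margins may be small. The bounded-vector sampling radius and the residual budget both scale as $\sqrt N$. The relevant measure of conditioning is therefore $\kappa(X)/\sqrt N$.

**Theorem 4.4 (Design compression).** *Consider the Gaussian interaction. There is an absolute constant $C_0$ with the following property. For every basis and every list $X$ of $N$ probes in $\Omega$, there is a list $X'$ in $\Omega$ of size*

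$$
N'\le C_0(1+8L_\Omega R_\Omega)^d\,m
$$

*such that*

$$
\frac{|V_{X'}(h,q)|}{\sqrt{N'}}\ge\frac1{13}\,\frac{|V_X(h,q)|}{\sqrt N}\qquad\text{for all }h\in\mathcal E,\ q\in\mathcal D .
$$

*In particular, $\kappa(X')/\sqrt{N'}\ge\kappa(X)/(13\sqrt N)$.*

The proof is given in Appendix A.1.

### 4.5 Random probes and an example

The following supplement covers undesigned probes and the Laplace interaction. It combines the dimension count of [7] with the identifiability argument of [6].

**Proposition 4.5 (Random probes).** *Take either the Gaussian interaction with any basis, or the Laplace interaction with a basis of Gaussian densities. If $N\ge2m-3$, then $\kappa(X)>0$ for Lebesgue-almost every $X$.*

The proof is given in Appendix A.2.

**Example 4.6 (The simplex benchmark).** In [2, §7.4], the means form a regular simplex of side $2$ in dimension $m-1$, with $\sigma^2=1/4$ and $\tau=2$. Centre the simplex at the origin and place a single probe there. With $v=\sigma^2+\tau/2$, equation (4) gives

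$$
V_{p,q}(0)=\Big(\frac\tau{2v}\Big)^me^{-|\theta_1|^2/v}\sum_i(a_i-b_i)\theta_i .
$$

The sum has norm $\sqrt2\,|a-b|\ge\sqrt{8/m}\,\mathrm{TV}(p,q)$. For $m=8$, this yields $\kappa\ge0.8^8e^{-1.4}>0.041$.

The design in [2] uses $28$ probes and reports $\sigma_{\min}(M)\approx0.118$. Its normalized margin is $\sigma_{\min}(M)/(\beta_\phi\sqrt{28})\approx0.0056$. One probe thus gives a normalized margin more than seven times larger.

## 5 Rank-Free Certification

### 5.1 Observation model

Let $p,q$ be densities with approximants $p_0,q_0$ in the model class. Assume

$$
\|p-p_0\|_1\le\rho_p,\qquad\|q-q_0\|_1\le\rho_q,\qquad|\widehat V_X-V_X(p,q)|\le\varepsilon_V .
$$

Put $R_X=V_X(p,q)-V_X(p_0,q_0)$, and let $D$ be any upper bound for $|\widehat V_X|+\varepsilon_V+|R_X|$. Then

$$
|V_X(p_0,q_0)|\le D,\qquad\mathrm{TV}(p,q)\le\frac{\rho_p+\rho_q}2+\mathrm{TV}(p_0,q_0).\tag{7}
$$

We have $R_X=V_X(p-p_0,q)+V_X(p_0,q-q_0)$. When $|K|\le B$, one may therefore take

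$$
D=|\widehat V_X|+\varepsilon_V+B\sqrt N(\rho_p+\rho_q).\tag{8}
$$

### 5.2 Master certificate

Let $\|\widehat M-M\|_{\rm op}\le\varepsilon_M$. Let $(z,b)$ range over the coefficient vectors of the pairs $(h,q)$ in (5), and define

$$
\widehat\kappa=\min_{(z,b)}\big(|\widehat M(z\wedge b)|-\varepsilon_M|z\wedge b|\big),\qquad A_\phi=\max_{(z,b)}|z\wedge b| .
$$

**Theorem 5.1 (Rank-free end-to-end certificate).** *Let $p_0,q_0\in\mathcal D$.*

*(a) If $\widehat\kappa>0$, then (2) holds. It also holds with any positive lower bound for $\kappa(X)$ in place of $\widehat\kappa$.*

*(b) If $\sigma_{\min}(\widehat M)>\varepsilon_M$, then $\widehat\kappa\ge(\sigma_{\min}(\widehat M)-\varepsilon_M)/\beta_\phi$. Thus (2) implies (1).*

*(c) One has $\kappa(X)-2A_\phi\varepsilon_M\le\widehat\kappa\le\kappa(X)$. In particular, for the Gaussian interaction and every basis, there are $m-1$ probes for which $\widehat\kappa>0$ whenever $\varepsilon_M$ is sufficiently small.*

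*Proof.* Every vector $c$ satisfies

$$
|Mc|-2\varepsilon_M|c|\le|\widehat Mc|-\varepsilon_M|c|\le|Mc|.
$$

Together with Theorem 4.3(a), this proves (c). Part (a) then follows from (7) and Lemma 4.1.

For (b), we use the coefficient identity of [2, Lemma 4.3]. The skew matrix $zb^\top-bz^\top$ has operator norm $|z\wedge b|$. It maps $\eta$ to $z$, because $\langle b,\eta\rangle=1$ and $\langle z,\eta\rangle=0$. Consequently

$$
1=\tfrac12\|h\|_1\le\tfrac12|z|\Big(\sum_i\|\phi_i\|_1^2\Big)^{1/2}\le\beta_\phi|z\wedge b| .
$$

The expression defining $\widehat\kappa$ is at least $(\sigma_{\min}(\widehat M)-\varepsilon_M)|z\wedge b|$, which proves (b). ∎

### 5.3 A certificate independent of the basis

From here through Section 6 the interaction is Gaussian. Fix $R,\sigma>0$. Let $\mathcal G$ consist of all densities $\nu*\mathcal N(0,\sigma^2I_d)$, where $\nu$ is a probability measure on $\{|\theta|\le R\}$. The number and locations of the components are unknown, and $\nu$ need not be discrete. Put

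$$
v=\sigma^2+\frac\tau2,\qquad\gamma=\max\Big\{3,\ 1+\frac{2\tau}{\sigma^2}\Big\}.
$$

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomial. The *Hermite grid* $X_k$ consists of the $N=k^d$ points $x$ with $\mathrm{He}_k(2x_i/\sqrt v)=0$ in every coordinate.

**Theorem 5.2 (Basis-free certificate).** *There is a computable constant $C=C(d,R,\sigma,\tau)$ such that, for all $k\ge2$ and $p_0,q_0\in\mathcal G$,*

$$
\mathrm{TV}(p_0,q_0)\le A_k\frac{|V_{X_k}(p_0,q_0)|}{\sqrt N}+\frac{C^k}{\sqrt{k!}},\qquad A_k=\gamma^{k/2}e^{C\sqrt{k\log k}}.\tag{9}
$$

*Consequently, by (7),*

$$
\mathrm{TV}(p,q)\le U:=\frac{\rho_p+\rho_q}2+A_k\frac D{\sqrt N}+\frac{C^k}{\sqrt{k!}}.
$$

The proof is given in Appendix B. No observation matrix has to be computed or calibrated.

### 5.4 Held-out application

Let $\widehat V_X$ average the stacked interaction over $n$ independent pairs from $p\otimes q$. By [2, Lemma 5.3(b)], the radius

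$$
\varepsilon_V=B\sqrt{N/n}\,\big(1+\sqrt{2\log(1/\delta)}\big)
$$

is valid with probability at least $1-\delta$. Both certificates then become upper confidence bounds. If the operator or approximation radii are random, their failure probabilities are added to $\delta$.

**Corollary 5.3 (Nearly parametric audit).** *Let $k\ge2$ be least with $C^k/\sqrt{k!}\le n^{-1/2}$, and use (8). Then $N=((1+o(1))\log n/\log\log n)^d$. With probability at least $1-\delta$,*

$$
\mathrm{TV}(p,q)\le U\le n^{\frac{\log\gamma+o(1)}{2\log\log n}}\Big(\mathrm{TV}(p,q)+\rho_p+\rho_q+\sqrt{\frac{\log(e/\delta)}n}\Big).
$$

*The $o(1)$ terms depend only on $n,d,R,\sigma,\tau$.*

*Proof.* Stirling's formula gives $k=(1+o(1))\log n/\log\log n$, and $\log A_k=(\frac12\log\gamma+o(1))k$. On the sampling event, (3) gives $|\widehat V_X|\le2B\sqrt N\,\mathrm{TV}(p,q)+\varepsilon_V$. Substitute these estimates into $U$. ∎

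## 6 Limits of Certification

Write $\ell(t)=\log(1/t)/\log\log(1/t)$, and define

$$
\omega(t)=\sup\Big\{\mathrm{TV}(p,q):\ p,q\in\mathcal G,\ \sup_{x\in\mathbb R^d}|V_{p,q}(x)|\le t\Big\}.
$$

Suppose an audit observes the zero field with error radius $t$ at each probe. A bound valid for all errors within that radius must be at least $\omega(t)$, however many probes are used.

**Theorem 6.1 (Sharp modulus and probe count).**

*(a) As $t\to0$,*

$$
\omega(t)=t\exp\big((\log\gamma+o(1))\,\ell(t)\big).
$$

*Inequality (9) attains this bound with $((2+o(1))\ell(t))^d$ probes.*

*(b) For every list of $N$ probes there are $p,q\in\mathcal G$ with $V_X(p,q)=0$ and*

$$
\mathrm{TV}(p,q)\ge\exp\big(-CN^{1/d}\log(N+1)\big),
$$

*where $C=C(d,R,\sigma,\tau)$. Hence certifying accuracy $t^{1-o(1)}$ requires at least a constant multiple of $\ell(t)^d$ probes.*

The constant $\gamma$ changes behaviour at $\tau=\sigma^2$. Above that value, a larger bandwidth worsens the exponent. Below it, a smaller bandwidth leaves the leading constant at $\log3$.

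The last result quantifies the cost of the rank hypothesis on the same class.

**Proposition 6.2 (Cost of the rank-based certificate).** *There are $c,m_0>0$, depending only on $d,R,\sigma,\tau$, with the following property. Take $m\ge m_0$ basis densities $\mathcal N(\theta_i,\sigma^2I_d)$ with $|\theta_i|\le R$, any probes, and a valid operator radius. Use any of the three sampling radii of [2, Lemma 5.3], with the global envelope $B$. If*

$$
n<\exp(c\,m^{2/d}\log m),
$$

*then (1) is either inapplicable or has right side at least $1$.*

Both proofs are given in Appendix B.

## 7 Limitations and Discussion

For the Gaussian interaction, the quadratic probe count in (1) comes from inverting $M$ on directions that no pair of densities produces. On Gaussian mixtures with bounded means, the sample requirement need not grow with $m$ at all.

Several restrictions remain.

- For an arbitrary design, $\widehat\kappa$ is a nonconvex minimum. It can be bounded below on a finite net, but we give no efficient algorithm. Proposition 4.2 avoids this search when it applies.
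- The constant in Theorem 4.4 is exponential in $d$. The constants in Theorem 5.2 are not optimized, and we report no experiments.
- The constant $\log\gamma$ is sharp for worst-case field errors. We do not claim that it is statistically minimax.
- The class $\mathcal G$ requires nonnegative mixing weights.
- For the Laplace interaction, we obtain a linear probe count only for Gaussian bases.

Exact probe counts for the Laplace interaction and a dimension-free form of Theorem 4.4 are left open.

## A Deferred Proofs for Finite Bases

### A.1 Design compression

We use [9, Theorem 3] in the following form. Given finitely many positive semidefinite $s\times s$ matrices $Q_i$, there are weights $y_i\ge0$ such that

$$
\sum Q_i\preceq\sum y_iQ_i\preceq2\sum Q_i ,
$$

and the number of nonzero weights is at most an absolute constant times $s$.

*Proof of Theorem 4.4.* Write $L=L_\Omega$ and $r=1/(4L)$.

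*Step 1 (local Poincaré inequality).* Cover $\Omega$ by $J\le(1+8LR_\Omega)^d$ closed balls of radius $r$ with centres $z_j\in\Omega$. Assign each probe to a ball containing it. This splits the empirical probability measure of $X$ as $\sum_j\nu_j$.

Let $\nu_j'$ be the sum of $\nu_j$ and the image of $\nu_j\otimes\mathrm{Unif}[0,1]$ under $(x,t)\mapsto z_j+t(x-z_j)$. If $g$ is smooth and $g(z_j)=0$, then on the whole segment from $z_j$ to $x$,

$$
g^2\le r^2\int_0^1|\nabla g(z_j+t(x-z_j))|^2\,dt .
$$

Integrating gives

$$
L\|g\|_{L^2(\nu_j')}\le8^{-1/2}\|\nabla g\|_{L^2(\nu_j')}.\tag{10}
$$

*Step 2 (sparsification).* Consider the positive semidefinite block matrix of size $2m+1$

$$
Q(x)=1\oplus\big(u_{\phi_a}(x)u_{\phi_b}(x)\big)_{a,b}\oplus\big(\langle\nabla u_{\phi_a}(x),\nabla u_{\phi_b}(x)\rangle\big)_{a,b}.
$$

By Carathéodory's theorem, $\int Q\,d\nu_j'$ is a finite nonnegative combination of values of $Q$ on the support of $\nu_j'$. The cited theorem then gives a measure $\mu_j$ with $O(m)$ atoms in that support such that

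$$
\int Q\,d\nu_j'\preceq\int Q\,d\mu_j\preceq2\int Q\,d\nu_j'.\tag{11}
$$

*Step 3 (comparison of fields).* Fix $h\in\mathcal E$ and $q\in\mathcal D$. Choose $\lambda$ so that $g=u_{h-\lambda q}$ vanishes at $z_j$, and set

$$
Y_j=\frac\tau2u_q(z_j)\|\nabla g\|_{L^2(\nu_j')}.
$$

By Lemma 3.1, $e^{-1/4}\le u_q/u_q(z_j)\le e^{1/4}$ on the support of $\nu'_j$. Equations (3), (4), (10) and (11) now give

$$
\|V_{h,q}\|_{L^2(\mu_j)}\ge e^{-1/4}\big(1-\sqrt2\cdot8^{-1/2}\big)Y_j,\qquad\|V_{h,q}\|_{L^2(\nu_j)}\le e^{1/4}\big(1+8^{-1/2}\big)Y_j .
$$

The ratio of the two constants exceeds $0.224$. Square and sum over $j$. The measure $\mu=\sum\mu_j$ then satisfies

$$
\|V_{h,q}\|_{L^2(\mu)}\ge0.224\,|V_X(h,q)|/\sqrt N.
$$

*Step 4 (equal weights).* By the first block of (11), $\mu$ has mass at most $4$. It has $S=O(Jm)$ atoms. Form $X'$ by repeating each atom $x$ exactly $\lceil S\mu(\{x\})/4\rceil$ times. Then $N'\le2S$, and

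$$
|V_{X'}(h,q)|^2/N'\ge\tfrac18\|V_{h,q}\|_{L^2(\mu)}^2 .
$$

Finally, $0.224/\sqrt8>1/13$. ∎

### A.2 Random probes

*Proof of Proposition 4.5.* In both cases the fields are real-analytic in $x$.

*Step 1 (the field is not identically zero).* Suppose $V_{h,q}\equiv0$ for a pair in (5). It suffices to show that $u_h=\lambda u_q$ for a constant $\lambda$. Indeed, both kernels have positive Fourier transforms, so this gives $h=\lambda q$. Integrating then gives $h=0$, a contradiction. In the Gaussian case the claim follows from (4).

For the Laplace case we repeat the argument of [6], since $h$ is signed. The function $\zeta(x)=(1+|x|/\tau)e^{-|x|/\tau}$ satisfies

$$
\tau^2\nabla\zeta=-x\psi,\qquad\zeta-\tau^2\Delta\zeta=(d+1)\psi .
$$

With $\Psi_f=\zeta*f$, the first identity gives $V_{h,q}=\tau^2(u_q\nabla\Psi_h-u_h\nabla\Psi_q)$. Define the smooth functions

$$
b=\frac{\nabla\Psi_q}{u_q},\qquad S=\Psi_qu_h-\Psi_hu_q,\qquad W=\Psi_q\nabla\Psi_h-\Psi_h\nabla\Psi_q .
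$$

Both $S$ and $W$ are integrable. The vanishing field gives $W=bS$, and the second identity gives $\operatorname{div}W=-(d+1)\tau^{-2}S$. The locally Lipschitz field $b|S|$ therefore satisfies

$$
\operatorname{div}(b|S|)=-(d+1)\tau^{-2}|S|\quad\text{almost everywhere}.
$$

This field is integrable, so testing against expanding cutoffs gives $\int|S|=0$. Hence $W=0$ and $\Psi_h=\lambda\Psi_q$. Applying $1-\tau^2\Delta$ gives $u_h=\lambda u_q$.

*Step 2 (dimension count).* Up to a nonzero scalar, $V_{h,q}$ depends only on the plane spanned by $h$ and $q$. Cover the Grassmannian of planes in $\mathcal E$ by finitely many affine charts with coordinates $w\in\mathbb R^{2m-4}$. Write $V(w,x)$ for the field in a chart.

If $\kappa(X)=0$, then some $V(w,\cdot)\not\equiv0$ vanishes at every probe. By analyticity, each zero has finite order. For each $\ell$, some $x$-derivative $F_\ell$ of a component of $V$, possibly of order zero, therefore satisfies

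$$
F_\ell(w,x_\ell)=0,\qquad\nabla_xF_\ell(w,x_\ell)\ne0 .
$$

There are countably many choices of chart and derivatives. For each choice, these conditions define a smooth manifold of pairs $(w,X)$ of dimension $2m-4+dN-N<dN$. Its projection to $X$ is Lebesgue-null. ∎

## B Deferred Proofs for Gaussian Mixtures

Rescale space so that $v=1$. This preserves TV and multiplies the field by a constant. Now $\sigma^2<1$ and $\gamma=\max\{3,4/\sigma^2-3\}$. Constants $c,C>0$ depend only on $d,R,\sigma,\tau$ and may change from line to line.

For each fixed $A>0$, sums over multi-indices satisfy

$$
\sum_{|\alpha|\ge k}\frac{A^{|\alpha|}}{\sqrt{\alpha!}}\le\frac{C_A^k}{\sqrt{k!}},\qquad k\ge1.\tag{12}
$$

Indeed, there are at most $d^j$ multi-indices of order $j$, each has $\alpha!\ge j!/d^j$, and $j!\ge k!(j-k)!$.

### B.1 Two expansions with the same coefficients

Let $\varphi$ denote the centred Gaussian density of variance $\sigma^2$ per coordinate. For a finite signed measure $\mu$ on $\{|\theta|\le R\}$, put

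$$
f_\mu=\mu*\varphi,\qquad P_\mu(x)=\int e^{\langle\theta,x\rangle-|\theta|^2/2}\,\mu(d\theta).
$$

Gaussian convolution gives $u_{f_\mu}=(\tau/2)^{d/2}e^{-|x|^2/2}P_\mu$. For a probability measure $\nu$, equation (4) becomes

$$
V_{f_\mu,f_\nu}=(\tau/2)^{d+1}e^{-|x|^2}\big(P_\nu\nabla P_\mu-P_\mu\nabla P_\nu\big).\tag{13}
$$

Moreover,

$$
e^{-R|x|-R^2/2}\le P_\nu(x)\le e^{R|x|},\qquad|\nabla P_\nu(x)|\le Re^{R|x|}.\tag{14}
$$

Define functions $H_j$ and $\chi_j$ of one real variable by

$$
e^{2xz-z^2/2}=\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}H_j(x),\qquad\chi(z;y):=e^{3z^2/2}\varphi(y-2z)=\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}\chi_j(y).
$$

Let $H_\alpha$ and $\chi_\alpha$ be their tensor products. Since $H_j(x)=\mathrm{He}_j(2x)/\sqrt{j!}$, the $H_\alpha$ are orthonormal for the density $(2/\pi)^{d/2}e^{-2|x|^2}$. Substituting $z=\theta/2$ and integrating gives

$$
P_\mu=\sum_\alpha c_\alpha H_\alpha,\qquad f_\mu=\sum_\alpha c_\alpha\chi_\alpha,\qquad c_\alpha=\int e^{-3|\theta|^2/8}\frac{(\theta/2)^\alpha}{\sqrt{\alpha!}}\,\mu(d\theta).\tag{15}
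$$

The interchange of sum and integral is justified by (12) and the bounds below.

Suppose an entire Banach-valued function $F(z)=\sum F_jz^j/\sqrt{j!}$ obeys $\|F(z)\|\le Ae^{a|z|^2/2+b|z|}$, with $a\ge1$ and $b\ge0$. Cauchy's estimate on $|z|=\sqrt{j/a}$ and Stirling's formula give

$$
\|F_j\|\le2A(j+1)^{1/4}a^{j/2}e^{b\sqrt j}.\tag{16}
$$

**Lemma B.1 (Growth of the two systems).** *For all $j\ge0$,*

$$
\sup_xe^{-x^2}|H_j(x)|\le2(j+1)^{1/4},\qquad\frac{c\,\gamma^{j/2}}{j+1}\le\|\chi_j\|_1\le2(j+1)^{1/4}\gamma^{j/2}.
$$

*Proof.* For real $x$, $|e^{2xz-z^2/2-x^2}|\le e^{|z|^2/2}$. The first bound follows from (16).

For $z=a+ib$,

$$
|\chi(z;y)|=\varphi(y-2a)\exp\Big(\frac{3a^2+(4/\sigma^2-3)b^2}2\Big).\tag{17}
$$

Thus (16) gives the upper bound on $\|\chi_j\|_1$, and also $\|\chi_j\|_\infty\le C(j+1)^{1/4}\gamma^{j/2}$.

Now square (17), integrate in $y$, and average over the circle $|z|=r$. By Parseval's identity, the left side becomes $\sum_jr^{2j}\|\chi_j\|_2^2/j!$. Comparing powers of $r$ gives

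$$
\|\chi_j\|_2^2=\frac{\|\varphi\|_2^2}{2\pi}\int_0^{2\pi}\big(3\cos^2t+(4/\sigma^2-3)\sin^2t\big)^j\,dt\ge\|\varphi\|_2^2\,\gamma^j\,4^{-j}\binom{2j}j\ge\frac{c\,\gamma^j}{\sqrt{j+1}} .
$$

The lower bound follows from $\|\chi_j\|_2^2\le\|\chi_j\|_1\|\chi_j\|_\infty$. ∎

### B.2 From the grid to the whole field

Let $\mathcal W_k$ be the space of functions $e^{-|x|^2}Q(x)$, where $Q$ is an $\mathbb R^d$-valued polynomial of degree less than $k$ in each variable. Its dimension is $dk^d$.

**Lemma B.2 (Approximation and interpolation).** *For $p,q\in\mathcal G$, some $F\in\mathcal W_k$ satisfies $\|V_{p,q}-F\|_\infty\le C^k/\sqrt{k!}$. Moreover,*

$$
\|V_{p,q}\|_\infty\le\sqrt N\,|V_{X_k}(p,q)|+C^k/\sqrt{k!}.
$$

*Proof.* Let $p=f_\nu$ and $q=f_{\nu'}$. Write (13) as a double integral, and put $z=(\theta+\theta')/2$. Then

$$
V_{p,q}(x)=(\tau/2)^{d+1}\iint(\theta-\theta')\,e^{(|z|^2-|\theta|^2-|\theta'|^2)/2}\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}H_\alpha(x)e^{-|x|^2}\,\nu(d\theta)\,\nu'(d\theta').
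$$

Keep the terms with $|\alpha|<k$. Since $|z|\le R$, Lemma B.1 and (12) bound the remainder. This proves the first claim.

For the second, we use Stieltjes' characterization of Hermite zeros [12, §6.7]. Let $t_1,\dots,t_k$ maximize

$$
\prod_ie^{-t_i^2}\prod_{i<j}|t_i-t_j|
$$

over $\mathbb R^k$. Stationarity gives $\sum_{j\ne i}(t_i-t_j)^{-1}=2t_i$. For $Q(t)=\prod(t-t_i)$, the polynomial $Q''-4tQ'+4kQ$ then has $k$ zeros and degree less than $k$. It therefore vanishes, so $Q$ is a multiple of $\mathrm{He}_k(2t)$.

By maximality, each weighted Lagrange function

$$
e^{t_i^2-t^2}\prod_{j\ne i}\frac{t-t_j}{t_i-t_j}
$$

has modulus at most $1$ on $\mathbb R$. Tensor interpolation gives $\|F\|_\infty\le\sum_{x\in X_k}|F(x)|$ for $F\in\mathcal W_k$. Hence

$$
\|V_{p,q}\|_\infty\le\sqrt N\,|V_{X_k}(p,q)|+(N+1)\|V_{p,q}-F\|_\infty .
$$

The factor $N+1=k^d+1$ is absorbed into $C^k$. ∎

### B.3 The basis-free certificate

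*Proof of Theorem 5.2.* Write $p_0=f_{\nu'}$, $q_0=f_\nu$ and $V=V_{p_0,q_0}$. Put

$$
\mu=\nu'-\lambda\nu,\qquad\lambda=P_{\nu'}(0)/P_\nu(0)\le e^{R^2/2}.
$$

Then $P_\mu(0)=0$, and $V=V_{f_\mu,f_\nu}$ by (3). Since $p_0-q_0=f_\mu-(\int f_\mu)q_0$, we also have $\mathrm{TV}(p_0,q_0)\le\|f_\mu\|_1$.

By (13) and (14),

$$
|\nabla(P_\mu/P_\nu)(x)|\le C\|V\|_\infty e^{|x|^2+2R|x|}.
$$

Integrating from $0$ to $x$, and separately using (14) alone, gives

$$
|P_\mu(x)|\le C\min\big\{\|V\|_\infty|x|e^{|x|^2+3R|x|},\ e^{R|x|}\big\}.
$$

Let $T=\sqrt{k\log k}$. Use the first bound on $|x|\le T$ and the second outside. The coefficients in (15) satisfy

$$
|c_\alpha|\le C\Big(\int P_\mu^2e^{-2|x|^2}dx\Big)^{1/2}\le e^{CT}\|V\|_\infty+Ce^{-T^2/2}\le e^{CT}\|V\|_\infty+\frac C{\sqrt{k!}} .
$$

They also satisfy $|c_\alpha|\le C(R/2)^{|\alpha|}/\sqrt{\alpha!}$, directly from (15).

Apply the first estimate to the at most $k^d$ indices with $|\alpha|<k$, and the second to the others. Lemma B.1 and (12) yield

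$$
\|f_\mu\|_1\le\sum_\alpha|c_\alpha|\,\|\chi_\alpha\|_1\le\gamma^{k/2}e^{CT}\|V\|_\infty+\frac{C^k}{\sqrt{k!}} .
$$

Insert Lemma B.2 and absorb the factor $N=k^d$ into $e^{CT}$. This proves (9). Every constant used can be computed from $d,R,\sigma,\tau$. ∎

### B.4 The sharp modulus

*Proof of Theorem 6.1(a).* For the upper bound, take in (9) the least $k\ge2$ with $C^k/\sqrt{k!}\le t$. Then $k=(2+o(1))\ell(t)$, and $\omega(t)\le(A_k+1)t$ has the stated size.

For the lower bound, we approximate $\chi_j$ by a signed mixture with bounded means.

*Step 1 (a differentiation formula).* Let $j$ be odd. Take equally spaced nodes $z_0,\dots,z_{2j}$ from $-R/2$ to $R/2$. Let $w_i$ be the coefficient of $z^j$ in the $i$th Lagrange polynomial. Then

$$
\sum_iw_iz_i^s=\mathbf 1_{\{s=j\}}\quad(0\le s\le2j),\qquad w_{2j-i}=-w_i .
$$

Cauchy's estimate on the unit circle gives

$$
\sum_i|w_i|\le\sum_i\frac{(1+R/2)^{2j}}{(R/2j)^{2j}\,i!\,(2j-i)!}\le C^j .
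$$

Let $F$ be as in (16), with fixed $A,a,b$. Expanding $F$ in its power series and using (12), we obtain

$$
\Big\|\sqrt{j!}\sum_iw_iF(z_i)-F_j\Big\|\le C^j\sqrt{j!}\sum_{s>2j}\frac{C^s}{\sqrt{s!}}\le C^j\sqrt{\frac{j!}{(2j)!}}\longrightarrow0.\tag{18}
$$

*Step 2 (a signed mixing measure).* Define

$$
\mu_j=\sqrt{j!}\sum_iw_ie^{3z_i^2/2}\,\delta_{2z_ie_1}.
$$

It is supported in $\{|\theta|\le R\}$, has total mass zero by symmetry, and has variation norm at most $C^j\sqrt{j!}$.

The function $f_{\mu_j}$ equals $\sqrt{j!}\sum_iw_i\chi(z_i;y_1)$ times a Gaussian density in the remaining coordinates. By (18) and Lemma B.1, for large $j$,

$$
\|f_{\mu_j}\|_1\ge c\,\gamma^{j/2}/j.\tag{19}
$$

*Step 3 (its field).* For a probability measure $\nu$ on $\{|\theta|\le R\}$, put

$$
F(z)(x)=e^{-|x|^2+2x_1z-z^2/2}\big(2zP_\nu(x)e_1-\nabla P_\nu(x)\big).
$$

By (13), $V_{f_{\mu_j},f_\nu}=(\tau/2)^{d+1}\sqrt{j!}\sum_iw_iF(z_i)$. For $z=a+ib$, equation (14) gives

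$$
\|F(z)\|_\infty\le(2|z|+R)\,e^{(|a|+R/2)^2-a^2/2+b^2/2}\le Ce^{|z|^2/2+(R+1)|z|}.
$$

Equations (16) and (18) now show that, uniformly in $\nu$,

$$
\|V_{f_{\mu_j},f_\nu}\|_\infty\le e^{C\sqrt j}.\tag{20}
$$

*Step 4 (two densities).* Fix $C$ large enough for (20) and for the variation bound in Step 2. Let $j$ be the largest odd integer with $tC^j\sqrt{j!}\le1$. Then $j=(2+o(1))\ell(t)$.

The measure $\mu=te^{-C\sqrt j}\mu_j$ has mass zero and variation norm at most $1$. Hence

$$
\nu=\mu^-+\big(1-\mu^-(\mathbb R^d)\big)\delta_0\qquad\text{and}\qquad\nu+\mu
$$

are both probability measures. Take $p=f_{\nu+\mu}$ and $q=f_\nu$. By (3) and (20), $\|V_{p,q}\|_\infty\le t$. By (19),

$$
\mathrm{TV}(p,q)=\tfrac12\|f_\mu\|_1\ge t\,\gamma^{j/2}e^{-O(\sqrt j)}=t\exp\big((\log\gamma+o(1))\ell(t)\big).\qquad∎
$$

### B.5 The probe lower bound

*Proof of Theorem 6.1(b).* Put $k=\lceil(dN+2)^{1/d}\rceil$ and $a=\min\{1,R/\sqrt d\}$. Let $I=\{0,a/k,\dots,(k-1)a/k\}$, and let $\nu$ be uniform on $I^d$.

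The signed measures of mass zero on $I^d$ form a space of dimension $k^d-1>dN$. Some nonzero $\mu$ in this space therefore has $V_X(f_\mu,f_\nu)=0$. Scale it so that $\max_\theta|\mu(\{\theta\})|=k^{-d}$, with the maximum attained at $\theta^*$. Then $p=f_{\nu+\mu}$ and $q=f_\nu$ lie in $\mathcal G$, and $V_X(p,q)=0$.

On $I^d$, the trigonometric polynomial

$$
T(\theta)=\prod_{s=1}^d\ \prod_{y\in I\setminus\{\theta_s^*\}}\frac{e^{i\theta_s/k}-e^{iy/k}}{e^{i\theta_s^*/k}-e^{iy/k}}
$$

is the indicator of $\theta^*$. Its frequencies lie in $[0,1]^d$. Each denominator has modulus at least $a/(2k^2)$, so its coefficients have absolute sum at most $(4k^2/a)^{dk}$.

At these frequencies,

$$
|\widehat\mu(\xi)|=e^{\sigma^2|\xi|^2/2}|\widehat{f_\mu}(\xi)|\le e^{d/2}\|f_\mu\|_1.
$$

Therefore

$$
k^{-d}=\Big|\int T\,d\mu\Big|\le2(4k^2/a)^{dk}e^{d/2}\,\mathrm{TV}(p,q).
$$

Thus $\mathrm{TV}(p,q)\ge e^{-Ck\log k}$, which is the stated bound. ∎

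### B.6 Cost of the rank-based certificate

*Proof of Proposition 6.2.* Let $k$ be the largest integer with $dk^d<\binom m2$. For large $m$, we have $k\ge c\,m^{2/d}$.

By Lemma B.2, each $V_{\phi_i,\phi_j}$ lies uniformly within $C^k/\sqrt{k!}$ of an element of $\mathcal W_k$. There are more pairs than dimensions of $\mathcal W_k$, so these approximants satisfy a linear relation with a unit coefficient vector. Applying $M$ to that vector gives

$$
\sigma_{\min}(M)\le m\sqrt N\,C^k/\sqrt{k!}.
$$

By Weyl's inequality, the denominator in (1) is at most $\sigma_{\min}(M)$. Each of the three sampling radii is at least $B\sqrt N/n$, and $\beta_\phi=m/2$. When (1) applies, its right side is therefore at least

$$
\frac{B\sqrt{k!}}{2nC^k}.
$$

By Stirling's formula, this is at least $1$ for $m\ge m_0$ and $n<\exp(c\,m^{2/d}\log m)$, after decreasing $c$. ∎
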